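# Approximate quantum secret sharing schemes can be far from every perfect scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate reconstructability and approximate secrecy of a quantum secret are equivalent, with no loss in the dimension $d$ of the secret. We show that this equivalence does not extend to closeness to a perfect scheme, and we determine the loss. Fix a quantum access structure on at least three players in which no single player is authorized, and allow any secret-independent state to be appended to the shares. Among schemes with infidelity at most $\epsilon\le 3/4$, the worst-case fidelity with the nearest perfect scheme is $1/(1+\Theta(d\sqrt\epsilon+d^2\epsilon))$, with constants depending only on the number of players. The adversary's entanglement-assisted Rényi capacity of order infinity gives a dimension-free lower bound on this fidelity, whereas no capacity of finite order does. For $(t,2t-1)$-threshold schemes with $t\ge3$, the largest error that guarantees fidelity $1/2$ with a perfect scheme is $d^{-2}2^{-\Theta(t)}$.

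## I. Introduction

Quantum secret sharing (QSS) protects a quantum state against both loss and disclosure. A dealer splits the state among $n$ players so that the groups in an access structure $\Gamma$ can recover it, while the other groups learn nothing [1]. Perfect schemes exist for every monotone $\Gamma$ in which any two authorized groups intersect [2,3]. The main example is the $(t,n)$-threshold structure with $t\le n\le 2t-1$, whose authorized groups are those with at least $t$ players.

Approximate schemes tolerate a small error, which accommodates noise and also permits better parameters [4,5]. Their theory rests on the duality between recovering information from a channel and hiding it from the complementary channel [6,7]. Ouyang, Goswami, Romero, Sanders, Hsieh and Tomamichel [8] proved that the reconstruction error and the secrecy error both equal $1-e^{-C_{1/2}}$, where $C_{1/2}$ is the adversary's entanglement-assisted Rényi capacity of order $1/2$. They asked what role other capacities play. Picozzi [9] has since shown that the optimal recovery error in diamond distance equals the optimal infidelity.

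These statements are free of dimension factors, and they treat one group of players at a time. Behind the duality lies the fact that an encoding which is nearly perfect for one group is near an encoding which is exactly perfect for that group [6]. A secret sharing scheme must serve all groups at once. Is an approximate scheme always near a perfect *scheme*?

Here we show that it need not be, and we find how small the error must be to force this conclusion. We allow a secret-independent state to be appended to the shares. For every fixed access structure on $n\ge3$ players with no authorized singleton, the critical infidelity is of order $d^{-2}$. Well below it, every scheme is close to a perfect one. Well above it, there are schemes almost orthogonal to all perfect ones, whatever the share size of the latter. The capacity that controls this distance has Rényi order infinity.

The closest earlier result is Collins's disproof [10] of the simultaneous typicality conjecture and of the simultaneous smoothing conjecture of Drescher and Fawzi [11], using tensor powers of a three-qubit state. It already shows that corrections to overlapping marginals can be incompatible. We obtain such an obstruction within secret sharing, at the smallest possible order of error, and prove a matching positive result.

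That positive result adapts the idea of mixing in a small correction, used by Alon, Goldreich and Mansour for almost $k$-wise independent distributions [12]; see [13] for the related notion of bounded indistinguishability. Our examples combine Cerf's asymmetric cloner [14] with non-local quantum computation [15]. Other links between non-local computation and secret sharing appear in [16,17].

## II. Main result

All Hilbert spaces are finite dimensional, and logarithms are natural. An *access structure* $\Gamma$ is a nonempty monotone family of subsets of $[n]=\{1,\dots,n\}$, any two of which intersect. A *scheme* is a channel $\mathcal E$ from a secret of dimension $d\ge2$ to $n$ shares. A fixed noise or attack channel can be absorbed into $\mathcal E$. We write $\mathcal N_B$ for the induced channel from the secret to a group $B$.

Let $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$. For two channels, $F_\diamond$ is the minimum fidelity and $D_\diamond$ the maximum trace distance of their outputs, over inputs that may be entangled with a reference. Let $\mathcal I$ be the identity channel and $\mathcal V_\sigma$ the channel with constant output $\sigma$. The *error* $\epsilon(\mathcal E)$ is the least $\epsilon$ such that

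$$
\begin{aligned}
\max_{\mathcal R}F_\diamond(\mathcal R\circ\mathcal N_A,\mathcal I)&\ge1-\epsilon &&\text{for all }A\in\Gamma,\\
\max_\sigma F_\diamond(\mathcal N_B,\mathcal V_\sigma)&\ge1-\epsilon &&\text{for all }B\notin\Gamma .
\end{aligned}\tag{1}
$$

A scheme is *perfect* if its error is zero. For $(t,2t-1)$-threshold schemes, (1) is the error of [8]. For other structures it also covers unauthorized groups whose complements are unauthorized.

We measure closeness to a perfect scheme by

$$
f(\mathcal E)=\sup_{\tau,\ \mathcal P}F_\diamond(\mathcal E\otimes\tau,\mathcal P).\tag{2}
$$

Here the *padding* $\tau$ is any state of $n$ further registers, one for each player, and $\mathcal P$ is any perfect scheme for $\Gamma$ on the enlarged shares. The padding may be entangled and of any dimension. Thus a small value of $f$ cannot be due to the shares being too small to support a perfect scheme.

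Next, give the environment of a Stinespring isometry of $\mathcal E$ to an extra party $0$, and let $\wp=\{0,1,\dots,n\}$. The *forbidden* sets are

$$
\mathcal F=\{B\subseteq[n]:B\notin\Gamma\}\cup\{\wp\setminus A:A\in\Gamma\}.
$$

The remaining subsets of $\wp$ form a monotone structure $\Gamma^+$. It is *self-dual*: it contains exactly one set from each complementary pair.

For $\alpha\in[1/2,\infty]$, define the adversary's strength of order $\alpha$ by

$$
C_\alpha(\mathcal E)=\max_{B\in\mathcal F}\ \max_{\phi}\ \min_\sigma\ \widetilde D_\alpha\big((\mathcal I\otimes\mathcal N_B)(\phi)\,\big\|\,\phi_R\otimes\sigma\big),
$$

where $\phi$ is a pure state of a reference $R$ and the secret, and $\widetilde D_\alpha$ is the sandwiched Rényi divergence. The quantity $C_\alpha$ is nondecreasing in $\alpha$ [18], and $C_1$ is the largest entanglement-assisted classical capacity to a forbidden set. The result of [8], applied to each forbidden set, reads $\epsilon(\mathcal E)=1-e^{-C_{1/2}(\mathcal E)}$.

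Finally, put

$$
\Lambda_d(\epsilon)=\sqrt{1-\epsilon}+\sqrt{(d^2-1)\epsilon}.
$$

This function increases from $1$ to $d$ on $[0,1-d^{-2}]$. Our main result is the following.

**Theorem 1.** *Let $\Gamma$ be an access structure on $n\ge3$ players in which no single player is authorized. For all $d\ge2$ and $0<\epsilon\le1-d^{-2}$,*

$$
\Lambda_d(\epsilon)^2\ \le\ \sup_{\mathcal E:\ \epsilon(\mathcal E)\le\epsilon}\frac1{f(\mathcal E)}\ \le\ 1+2\cdot3^{n+1}\big(2d\sqrt\epsilon+d^2\epsilon\big).\tag{3}
$$

*The upper bound holds for every access structure.*

For $\epsilon\le3/4$, expanding the square gives $\Lambda_d(\epsilon)^2\ge1+\frac12(d\sqrt\epsilon+d^2\epsilon)$. Hence (3) determines the worst-case value of $1/f-1$ up to a factor depending only on $n$. In particular, for fixed $\Gamma$, an error bound $\epsilon$ forces $f\to1$ if and only if $d^2\epsilon\to0$. Even for a one-qubit secret, the worst-case value of $1-f$ is of order $\sqrt\epsilon$ rather than $\epsilon$.

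The second result identifies the relevant capacity, and shows that the separation needs only polynomial-size shares.

**Theorem 2.** *Let $\Gamma$ be an access structure on $n$ players. In (b) and (c), assume that $n\ge 3$ and that no single player is authorized.*

*(a) Every scheme satisfies $-\log f(\mathcal E)\le C_\infty(\mathcal E)+\log(1+3^{n+1})$.*

*(b) For every $d\ge2$, $c\in(0,2\log d]$ and $\gamma>0$, some scheme has $C_\infty(\mathcal E)\le c$ and $-\log f(\mathcal E)\ge c-\gamma$.*

*(c) There are schemes $\mathcal E_m$ with $m$-qubit secrets and $\mathrm{poly}(m)$-qubit shares such that $\epsilon(\mathcal E_m)=O(m^24^{-m})$ and $f(\mathcal E_m)\le m^{-2}$, and $C_\alpha(\mathcal E_m)\to0$ for every finite $\alpha\ge1/2$.*

For thresholds $t\ge3$, the examples can be strengthened in two ways. The error can be divided by a binomial coefficient, and the competing channel need only have perfect secrecy.

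**Theorem 3.** *Let $3\le t\le n\le2t-1$ and $N=\binom{n-1}{t-2}$. Let $d\ge2$, $0<N\epsilon/2\le1-d^{-2}$ and $\gamma>0$. There is a $(t,n)$-threshold scheme $\mathcal E$ of error at most $\epsilon$ such that*

$$
F_\diamond(\mathcal E\otimes\tau,\mathcal P)\le\Lambda_d(N\epsilon/2)^{-2}+\gamma
$$

*for every padding $\tau$ and every channel $\mathcal P$ whose output on any $t-1$ players is independent of the secret. If $n=2t-1$, the encoding $\mathcal E$ can be taken isometric.*

The channels $\mathcal P$ in Theorem 3 include all perfect schemes followed by independent noise, of any strength, on the shares.

As a corollary, take $n=2t-1\ge5$, and let $\epsilon^*$ be the supremum of the errors that guarantee $f\ge1/2$. Using the upper bound in (3), and Theorem 3 with $\Lambda_d(d^{-2})^2\ge3$, we get

$$
\frac{1}{9^{\,n+3}d^2}\le\epsilon^*\le\frac{2}{Nd^2},\qquad\text{so}\qquad \epsilon^*=d^{-2}2^{-\Theta(n)}.
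$$

The proofs use three known results.

**Duality** [7]. For an isometric encoding and complementary sets of parties $B$ and $B^c$,

$$
\max_{\mathcal R}F_\diamond(\mathcal R\circ\mathcal N_{B^c},\mathcal I)=\max_\sigma F_\diamond(\mathcal N_B,\mathcal V_\sigma).\tag{4}
$$

Thus $\epsilon(\mathcal E)$ is both the largest reconstruction error over $\Gamma^+$ and the largest secrecy error over $\mathcal F$.

**Perfect schemes** [2, Theorem 8; 3]. Every monotone self-dual structure has a perfect scheme with an isometric encoding. By sharing each qubit separately, one handles any secret with share size linear in its number of qubits.

**Non-local computation** [15, Sec. III]. A *one-round protocol* on registers $XY$ consists of a pure state $|\zeta\rangle_{X'Y'}$, isometries

$$
G_1:XX'\to Q_{11}Q_{12},\qquad G_2:YY'\to Q_{21}Q_{22},
$$

and channels

$$
\mathcal O_1:Q_{11}Q_{21}\to X,\qquad \mathcal O_2:Q_{12}Q_{22}\to Y.
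$$

Write $G|\phi\rangle=(G_1\otimes G_2)|\phi\rangle|\zeta\rangle$. The protocol *implements a unitary $U$ with error $\delta$* if $G$ followed by $\mathcal O_1\otimes\mathcal O_2$ is within $\delta$ of $U$ in $D_\diamond$. Such a protocol exists for every $U$ and every $\delta>0$. (We dilate the first-round measurements of [15] to isometries, and embed $X$ and $Y$ in qubits if necessary.)

Below, $|\Phi\rangle$ is a maximally entangled state of $R$ and the secret, and $\pi=I_R/d$. For a vector $v$, we write $v_{RB}$ for the marginal of $|v\rangle\langle v|$. The Heisenberg–Weyl unitaries on $\mathbb C^d$ are $H_0=I,H_1,\dots,H_{d^2-1}$.

*Proof of Theorem 1, lower bound.* We will write an almost perfect encoding as a linear combination of two encodings, each of which hands the secret to a forbidden set. A perfect scheme has overlap at most about $1/d$ with each of the two, which bounds its overlap with the combination. The following lemma produces such a decomposition from a reflection $U$.

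**Lemma 4.** *Let $\Sigma$ be a monotone self-dual structure. Let $T_1,\dots,T_N$, with $N\ge2$, be distinct maximal sets outside $\Sigma$ that have a party $j$ in common. Let $V,L:\mathbb C^d\to XY$ be isometries such that:*

- *after $V$, the secret can be recovered from $X$ with $F_\diamond\ge1-\epsilon_0$;*
- *after $L$, the secret can be recovered from $Y$ exactly.*

*Suppose that a one-round protocol implements, with error $\delta$, a unitary $U$ satisfying*

$$
UV=V,\qquad UL=2aV-L\tag{5}
$$

*for some $a>0$. Then there is an isometric encoding $W$ with the following properties.*

*(i) Every set in $\Sigma$ recovers the secret with $F_\diamond\ge1-2(\epsilon_0+\delta)/N$.*

*(ii) Let $\psi=(I\otimes W)\Phi$. Let $\xi$ be any unit vector on further registers of the parties and an outside system. If a unit vector $v$ satisfies $v_{RT_k}=\pi\otimes v_{T_k}$ for all $k$, then*

$$
|\langle\psi\otimes\xi|v\rangle|\le\frac1{ad}+\frac{\sqrt\delta}{2a}.\tag{6}
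$$

*Proof.* The first step is to distribute the four registers of the protocol. Fix $k$, and put $T=T_k$ and $T'=T_{k+1}$, with indices modulo $N$.

To *flip* $\Sigma$ at $T$ means to remove $T^c$ and insert $T$. The result is monotone and self-dual, because $T$ is nonempty, $T^c$ is minimal in $\Sigma$, and all proper supersets of $T$ lie in $\Sigma$. After this flip, $T'$ is still a maximal set outside the structure, since $j\in T\cap T'$ implies $T'\not\subseteq T^c$. We may therefore flip at both sets.

Let $S_k$ be the isometry that applies $G$ and then encodes each of the four registers with its own perfect isometric scheme. We use $\Sigma$ for $Q_{11}$, the flip at $T$ for $Q_{21}$, the flip at $T'$ for $Q_{12}$, and the double flip for $Q_{22}$. The groups can then recover the following.

| Group | Registers | What these yield |
|---|---|---|
| $T^c$ | $Q_{11}Q_{12}$ | $X$ before $U$, by inverting $G_1$ |
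| $T$ | $Q_{21}Q_{22}$ | $Y$ before $U$, by inverting $G_2$ |
| $T'^c$ | $Q_{11}Q_{21}$ | $X$ after $U$, within $\delta$, by $\mathcal O_1$ |
| $T'$ | $Q_{12}Q_{22}$ | $Y$ after $U$, within $\delta$, by $\mathcal O_2$ |
| any other set in $\Sigma$ | all four | $XY$, by inverting $G$ |

Enlarge the local spaces so that they do not depend on $k$, and define

$$
W=\frac1{\sqrt N}\sum_{k=1}^N|k,\dots,k\rangle\otimes S_kV,
$$

where each party holds one copy of the label $k$.

The second step is to bound the reconstruction error. A set $A\in\Sigma$ measures the label, which is uniformly distributed, and decodes according to the table.

- If $A=T_k^c$, the infidelity is at most $\epsilon_0$.
- If $A=T_{k+1}^c$, it is at most $\epsilon_0+\delta$. Here we use $UV=V$, and the fact that fidelity with a pure state changes by at most the trace distance.
- Otherwise $A$ inverts $V$ and makes no error.

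At most two labels cause an error for a given $A$. Fidelity with a pure state is linear, so averaging over $k$ proves (i).

The third step is to bound the overlap. By (5),

$$
V=\frac{L+UL}{2a},\qquad U(UL)=L.
$$

Hence

$$
\psi\otimes\xi=\frac1{2a\sqrt N}\sum_k(u_k+u_k'),\tag{7}
$$

with unit vectors

$$
u_k=|k,\dots,k\rangle\otimes(I\otimes S_kL)\Phi\otimes\xi,\qquad
u_k'=|k,\dots,k\rangle\otimes(I\otimes S_kUL)\Phi\otimes\xi .
$$

In $u_k$, the set $T_k$ recovers the secret exactly. In $u'_k$, the set $T_{k+1}$ recovers it with fidelity at least $1-\delta$, because $U(UL)=L$.

Let $v_k$ be the projection of $v$ onto the value $k$ of party $j$'s label. Then $\sum_k\|v_k\|^2=1$, and $u_k,u_k'$ have the same overlaps with $v_k$ as with $v$. Since $j$ belongs to both $T_k$ and $T_{k+1}$, the marginals of $v_k$ on $RT_k$ and $RT_{k+1}$ are still products with $\pi$.

Let $0\le M\le I$ be the test on $RT_{k+1}$ that runs the decoder of $T_{k+1}$ and then projects onto $\Phi$. Since $\langle\Phi|\pi\otimes\sigma|\Phi\rangle=d^{-2}$ for every state $\sigma$,

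$$
\langle u'_k|M|u'_k\rangle\ge1-\delta,\qquad\langle v_k|M|v_k\rangle=\|v_k\|^2/d^2.
$$

The Cauchy–Schwarz inequality gives

$$
|\langle u'_k|v_k\rangle|\le|\langle u'_k|M|v_k\rangle|+|\langle u'_k|(I-M)|v_k\rangle|\le\Big(\frac1d+\sqrt\delta\Big)\|v_k\|.
$$

The same argument on $T_k$ gives $|\langle u_k|v_k\rangle|\le\|v_k\|/d$. Substituting in (7) and using $\sum_k\|v_k\|\le\sqrt N$ proves (6). $\square$

We apply the lemma to a coherent quantum one-time pad with a biased key, which is a form of the asymmetric cloner [14]. Let $X=\mathbb C^{d^2}$ and $Y=\mathbb C^d$. For $x\in X$, put

$$
J(x)=\sum_i x_i\,|i\rangle_X\otimes H_i,\qquad\text{so that}\qquad J(x)^\dagger J(y)=\langle x|y\rangle I.
$$

Let $g$ be the uniform superposition of keys, and define the unit vector $h\perp g$ by $|0\rangle=d^{-1}g+\sqrt{1-d^{-2}}\,h$. Set

$$
V=J\big(\sqrt{1-\epsilon_0}\,g+\sqrt{\epsilon_0}\,h\big),\qquad L=J(|0\rangle),\qquad U=2VV^\dagger-I.\tag{8}
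$$

Then $V^\dagger L=aI$ with $a=\Lambda_d(\epsilon_0)/d$, so (5) holds.

After $L$, the register $Y$ holds the secret. After $J(g)$, it holds a constant state, so by (4) there is an exact decoder on $X$. Since $J(g)^\dagger V=\sqrt{1-\epsilon_0}\,I$, monotonicity of the fidelity shows that the same decoder achieves $F_\diamond\ge1-\epsilon_0$ after $V$.

It remains to find two distinct, intersecting, maximal forbidden sets for $\Sigma=\Gamma^+$. If $\Gamma$ has two distinct minimal sets $A$ and $A'$, take $\wp\setminus A$ and $\wp\setminus A'$. Both contain party $0$.

Otherwise $\Gamma$ has a unique minimal set, which contains two distinct players $i$ and $i'$. Take $[n]\setminus\{i\}$ and $[n]\setminus\{i'\}$, which are forbidden and intersect because $n\ge3$. The first is maximal because $[n]$ and $\wp\setminus\{i\}$ both lie in $\Gamma^+$. The same argument applies to the second.

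Let $\mathcal E$ be the encoding $W$ of Lemma 4, with $N=2$, followed by discarding party $0$. By (i) and (4), its error is at most $\epsilon_0+\delta$.

Now consider any padding $\tau$ and any perfect scheme $\mathcal P$. Purify $\tau$ to $\xi$ using a sufficiently large register of party $0$. By Uhlmann's theorem, $(\mathcal I\otimes\mathcal P)(\Phi)$ has a purification $v$, with the purifying system held by party $0$, such that

$$
F_\diamond(\mathcal E\otimes\tau,\mathcal P)\le|\langle\psi\otimes\xi|v\rangle|^2.\tag{9}
$$

Since $\mathcal P$ is perfect, $v_{RB}=\pi\otimes v_B$ for all $B\in\mathcal F$. Thus (6) gives

$$
f(\mathcal E)\le\frac{(1+d\sqrt\delta/2)^2}{\Lambda_d(\epsilon_0)^2}.
$$

Taking $\epsilon_0=\epsilon-\delta$ and letting $\delta\to0$ proves the lower bound in (3). $\square$

*Proof of Theorem 3.* Let $T_1,\dots,T_N$ be the $(t-1)$-subsets of $[n]$ that contain player $1$. We have $N\ge2$, since $1\le t-2\le n-2$.

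If $n<2t-1$, these are maximal sets outside $\Sigma=\Gamma^+$. Indeed, adding a player gives a set of size $t$, and adding party $0$ gives the complement of a set of $n-t+1<t$ players. If $n=2t-1$, then $\Gamma$ is itself self-dual. We then take $\Sigma=\Gamma$ and omit party $0$, so that the scheme is isometric.

Apply Lemma 4 to (8) with $\epsilon_0=N\epsilon/2-\delta$. The resulting scheme has error at most $\epsilon$. For any $\mathcal P$ as in the theorem, the purification $v$ in (9) satisfies $v_{RT_k}=\pi\otimes v_{T_k}$, by secrecy alone. Inequality (6) with sufficiently small $\delta$ completes the proof. $\square$

*Proof of Theorem 1, upper bound.* Let $W$ be a Stinespring isometry of an arbitrary scheme $\mathcal E$, and let $\psi=(I\otimes W)\Phi$. For $B\in\mathcal F$, write

$$
\Delta_B=\psi_{RB}-\pi\otimes\psi_B.
$$

The next lemma cancels all these correlations at once.

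**Lemma 5.** *Suppose that for every $B\in\mathcal F$ there is an operator $\omega_B\ge0$ with $\pm\Delta_B\le\pi\otimes\omega_B$ and $\operatorname{tr}\omega_B\le\eta$. Then $1/f(\mathcal E)\le1+3^{n+1}\eta$.*

*Proof.* For $T\in\mathcal F$, put

$$
c_T=\sum_{S\in\mathcal F,\ S\supseteq T}(-1)^{|S\setminus T|}.
$$

Then $\sum_T|c_T|\le\sum_{S\subseteq\wp}2^{|S|}=3^{n+1}$. Because $\mathcal F$ is closed under taking subsets, exchanging the sums gives $\sum_{T\in\mathcal F,\,T\supseteq S}c_T=1$ for every $S\in\mathcal F$. For $S\subseteq B\in\mathcal F$, inclusion–exclusion then yields

$$
\sum_{T\in\mathcal F:\ T\cap B=S}c_T=\sum_{S\subseteq S'\subseteq B}(-1)^{|S'\setminus S|}=\begin{cases}1,&S=B,\\0,&S\ne B.\end{cases}\tag{10}
$$

Fix a state $|0\rangle$ for each party, and define

$$
\Omega=|\psi\rangle\langle\psi|+\sum_{T\in\mathcal F}\big(|c_T|\,\pi\otimes\omega_T-c_T\Delta_T\big)\otimes|0\rangle\langle0|^{\otimes(\wp\setminus T)}.
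$$

Every summand is positive semidefinite. For $B\in\mathcal F$ we have $\operatorname{tr}_{T\setminus B}\Delta_T=\Delta_{T\cap B}$. So, up to terms that are products with $\pi$, the marginal $\Omega_{RB}$ equals

$$
\Delta_B-\sum_{T\in\mathcal F}c_T\,\Delta_{T\cap B}\otimes|0\rangle\langle0|^{\otimes(B\setminus T)}.
$$

This vanishes by (10). Therefore $\Omega_{RB}=\pi\otimes\Omega_B$ for every forbidden $B$. Taking $B=\emptyset$ gives $\Omega_R=z\pi$, where

$$
z=\operatorname{tr}\Omega\le1+3^{n+1}\eta.
$$

It follows that $\Omega/z$ is the Choi state of a channel $\mathcal M$, from the secret to $\wp$, whose output on each forbidden set is constant. Since $\Omega\ge|\psi\rangle\langle\psi|$, we can choose Kraus operators $M_0,M_1,\dots$ for $\mathcal M$ with $M_0=z^{-1/2}W$.

The environment of $\mathcal M$ may still carry information about the secret, so we share that environment among the parties. Let $E$ be a perfect isometric scheme for $\Gamma^+$ whose secret is the Kraus index, and set

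$$
\widetilde W=\sum_kM_k\otimes E|k\rangle.
$$

For forbidden $B$, we have $\operatorname{tr}_{B^c}E|k\rangle\langle l|E^\dagger=\delta_{kl}\,\nu_B$ for a fixed state $\nu_B$. Hence the output of $\widetilde W$ on $B$ is the output of $\mathcal M$ on $B$ tensored with $\nu_B$, which is constant. By (4), applying $\widetilde W$ and discarding party $0$ is a perfect scheme $\mathcal P$.

Take the padding $\tau=\operatorname{tr}_0E|0\rangle\langle0|E^\dagger$. Since

$$
(W\otimes E|0\rangle)^\dagger\,\widetilde W=z^{-1/2}I,
$$

monotonicity of the fidelity gives $F_\diamond(\mathcal E\otimes\tau,\mathcal P)\ge1/z$. $\square$

Now suppose that $\epsilon(\mathcal E)\le\epsilon$, and fix $B\in\mathcal F$. Some state $\sigma$ satisfies $F(\psi_{RB},\pi\otimes\sigma)\ge1-\epsilon$. Apply Uhlmann's theorem, enlarging $B^c$ if necessary, and project $\psi$ onto the optimal purification of $\pi\otimes\sigma$. This gives $\psi=x+e$ with

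$$
\|x\|\le1,\qquad x_{RB}=\pi\otimes x_B,\qquad\|e\|^2\le\epsilon.
$$

For every $s>0$,

$$
\pm\big(|\psi\rangle\langle\psi|-|x\rangle\langle x|\big)\le s|x\rangle\langle x|+(1+s^{-1})|e\rangle\langle e|.
$$

Moreover, with the $H_i$ acting on $R$,

$$
e_{RB}\le\sum_iH_i\,e_{RB}\,H_i^\dagger=d^2\,\pi\otimes e_B.
$$

Consequently,

$$
\pm(\psi_{RB}-\pi\otimes x_B)\le\pi\otimes\omega',\qquad\omega'=s\,x_B+(1+s^{-1})\,d^2e_B.
$$

Tracing out $R$ gives $\pm(\psi_B-x_B)\le\omega'$, and hence $\pm\Delta_B\le\pi\otimes2\omega'$. The choice $s=d\sqrt\epsilon$ gives $\operatorname{tr}\omega'\le2d\sqrt\epsilon+d^2\epsilon$. Lemma 5 now yields the upper bound in (3), which completes the proof of Theorem 1. $\square$

*Proof of Theorem 2.* Up to an isometry on $R$, every pure input $\phi$ is obtained from $\Phi$ by applying $\sqrt{d\,\phi_R}$ to $R$. So the inequality $\psi_{RB}\le\pi\otimes\omega$ implies

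$$
(\mathcal I\otimes\mathcal N_B)(\phi)\le\phi_R\otimes\omega\quad\text{for all }\phi.
$$

It follows that

$$
e^{C_\infty(\mathcal E)}=\max_{B\in\mathcal F}\ \min\{\operatorname{tr}\omega:\ \psi_{RB}\le\pi\otimes\omega\}.\tag{11}
$$

If $\psi_{RB}\le\pi\otimes\omega$, then $\psi_B\le\omega$, and therefore $\pm\Delta_B\le\pi\otimes\omega$. Lemma 5 gives $1/f\le1+3^{n+1}e^{C_\infty}$. Since $C_\infty\ge0$, this proves (a).

For (b), we use the operational form of the min-entropy [19]. It states that the minimum in (11) equals $d^2p$, where

$$
p=\max_{\mathcal R}\langle\Phi|(\mathcal I\otimes\mathcal R)(\psi_{RB})|\Phi\rangle
$$

and $\mathcal R$ ranges over decoders on $B$. The corresponding test accepts $\pi\otimes\sigma$ with probability $d^{-2}$. If $\epsilon(\mathcal E)\le\epsilon\le1-d^{-2}$, monotonicity of the fidelity under this test gives

$$
\arcsin\sqrt p\le\arcsin(1/d)+\arcsin\sqrt\epsilon\le\pi/2.
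$$

Taking sines, we obtain

$$
e^{C_\infty(\mathcal E)}\le\Lambda_d(\epsilon)^2.\tag{12}
$$

Choose $\epsilon$ with $\Lambda_d(\epsilon)^2=e^c$. Then (12) and the lower bound in (3) prove (b). Part (c) is proved in the Supplemental Material. $\square$

## III. Conclusion, discussion, and open questions

A scheme can give almost perfect reconstruction to each authorized group and almost no information to the others, while being almost perfectly distinguishable from any given perfect scheme. For the access structures of Theorem 1, this becomes possible once $d^2\epsilon$ is large. The dimension-free equivalence of [8] therefore cannot be extended to include closeness to a perfect scheme. An argument that replaces an arbitrary approximate scheme by a nearby perfect one needs infidelity $o(4^{-m})$ for an $m$-qubit secret. With padding and a fixed number of players, that infidelity also suffices.

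The two ends of the Rényi family play different roles. The capacity $C_{1/2}$ determines the worst error of any individual group [8]. The capacity $C_\infty$ bounds $-\log f$ up to an additive $O(n)$, with the optimal coefficient. No finite order, including the ordinary entanglement-assisted capacity, can take its place.

Several questions remain open. Our lower bound does not cover the $(2,2)$-threshold structure, whose maximal forbidden sets are disjoint. Our upper bound uses entangled padding, and we have not determined the critical error without it. We do not know whether $C_\infty\to0$ forces $f\to1$ for a fixed number of players. Finally, the constant in the exponent of $\epsilon^*=d^{-2}2^{-\Theta(n)}$ is undetermined.

## Appendix: Supplemental Material

We prove Theorem 2(c). We use two results on Clifford$+T$ circuits, whose *$T$-depth* is the number of layers of $T$ gates.

- Speelman [20, Theorem 2] gives an exact one-round protocol for any $w$-qubit circuit of $T$-depth $\ell$, using $O((68w)^\ell)$ EPR pairs. Its first round consists of gates and Bell measurements on the input qubits and these pairs. After dilation, the registers $Q_{ij}$ therefore have $\mathrm{poly}(w)$ qubits when $\ell$ is constant.
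- Kim [21, Eq. (1)] implements $\operatorname{diag}(1,e^{2\pi i/(2^r-1)})$ exactly in $T$-depth $3$ on $O(r)$ qubits, using a catalyst state that is returned unchanged.

*The construction.* Let $d=2^m$ with $m\ge4$, and set

$$
r=m-\lceil\log_2m\rceil,\qquad\theta=\frac{\pi}{2(2^r-1)}.
$$

In this formula and in Kim's gate, $\pi$ is the usual constant. We have $2^{-r}\le\sin\theta\le4\cdot2^{-r}$.

Let $X$ consist of a flag qubit and an $m$-qubit register, and let $Y$ be an $m$-qubit register. Define

$$
V|s\rangle=\cos\theta\,|0,s\rangle_X|0\rangle_Y+\sin\theta\,|1,0\rangle_X|s\rangle_Y,\qquad L|s\rangle=|1,0\rangle_X|s\rangle_Y.
$$

After $V$, discarding the flag recovers the secret from $X$ with infidelity at most $\epsilon_0=\sin^2\theta$. After $L$, the secret is in $Y$.

Let $S$ swap the two $m$-qubit registers when the flag is $1$. Let $K$ be the reflection of the flag about $\cos\theta|0\rangle+\sin\theta|1\rangle$, and put $U=SKS$. Since

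$$
SV|s\rangle=(\cos\theta|0\rangle+\sin\theta|1\rangle)|s\rangle|0\rangle,\qquad SL|s\rangle=|1\rangle|s\rangle|0\rangle,
$$

condition (5) holds with $a=\sin\theta$.

The gate $S$ has constant $T$-depth: copy the flag with CNOT gates, apply $m$ Fredkin gates in parallel, and undo the copies. The reflection is $K=e^{-2i\theta\sigma_y}\sigma_z$. Up to Clifford gates and a phase, it equals $\operatorname{diag}(1,e^{4i\theta})$, which is Kim's gate. Thus $U$ has a circuit of constant $T$-depth on $O(m)$ qubits.

Include the ancillas and the catalyst in $\zeta$. Speelman's theorem then gives a one-round protocol for $U$ with $\delta=0$ and $\mathrm{poly}(m)$ qubits.

Apply Lemma 4 with $N=2$, exactly as in the proof of Theorem 1. Sharing the four registers increases their size by a factor depending only on $\Gamma$. The resulting scheme satisfies

$$
\epsilon(\mathcal E_m)\le\sin^2\theta\le64\,m^24^{-m},\qquad f(\mathcal E_m)\le\frac1{d^2\sin^2\theta}\le4^{r-m}\le m^{-2}.
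$$

*The capacities.* Write $\epsilon=\epsilon(\mathcal E_m)$ and $\lambda=e^{C_\infty(\mathcal E_m)}$. By (12),

$$
\lambda\le(1+d\sqrt\epsilon)^2=O(m^2).
$$

By monotonicity in $\alpha$, it suffices to treat a fixed $\alpha\in(1,\infty)$. Put $\beta=1-1/\alpha$. For a state $\mu$ and an operator $O$ on its support, define the norm

$$
\|O\|_{\alpha,\mu}=\|\mu^{-\beta/2}\,O\,\mu^{-\beta/2}\|_\alpha .
$$

For a state $\rho$, we have $\|\rho\|_{\alpha,\mu}=e^{\beta\widetilde D_\alpha(\rho\|\mu)}$. These norms satisfy the interpolation inequality [18]

$$
\|O\|_{\alpha,\mu}\le\|O\|_1^{1/\alpha}\,\|\mu^{-1/2}O\mu^{-1/2}\|_\infty^{\beta}.\tag{13}
$$

Fix a forbidden set $B$ and an input $\phi$, and let $\rho=(\mathcal I\otimes\mathcal N_B)(\phi)$. By approximate secrecy and the definition of $\lambda$, there are states $\sigma$ and $\omega$ with

$$
\|\rho-\phi_R\otimes\sigma\|_1\le2\sqrt\epsilon,\qquad\rho\le\lambda\,\phi_R\otimes\omega.
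$$

Choose

$$
\mu=\phi_R\otimes\big((1-\tfrac1m)\sigma+\tfrac1m\omega\big).
$$

Then $\phi_R\otimes\sigma\le(1-1/m)^{-1}\mu$ and $\pm(\rho-\phi_R\otimes\sigma)\le m\lambda\,\mu$. The triangle inequality and (13) give

$$
e^{\beta\widetilde D_\alpha(\rho\|\mu)}\le(1-1/m)^{-\beta}+(2\sqrt\epsilon)^{1/\alpha}(m\lambda)^\beta.
$$

The right-hand side does not depend on $B$ or $\phi$. It tends to $1$, because $\epsilon$ decays exponentially in $m$ while $m\lambda$ grows at most polynomially. Hence $C_\alpha(\mathcal E_m)\to0$. $\square$
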